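\documentclass{siamart1116}

\usepackage{amsfonts}

\newcommand{\tvector}[1]{\mathbf{#1}}
\newcommand{\ttensor}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{Lower Bounds for Line Search toward Essential Singularities in Tensor Approximation\thanks{January 2027.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Line Search toward Essential Singularities}{}

\begin{document}
\maketitle

\begin{abstract}
If a real tensor has no best approximation of rank \(r\), then a sequence that minimizes the error must diverge, and its normalized parameters accumulate at singularities of a bounded rational function.
We ask how quickly the error can then approach its infimum, and prove lower bounds that hold for every choice of search directions.
They apply to methods that move along polynomial curves of bounded degree and do not rise above the current error during a step.
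For order \(d \ge 3\), rank at most the smallest dimension, and almost every target without a best approximation, no such method converges linearly.
If the steps are straight, the excess squared error after \(k\) steps is not \(O(k^{-s})\) for any \(s > 2d\).
The exponent \(6\) is attained for every ill-posed rank-two problem of order three.
Passing to projective space removes the obstruction if curves of sufficiently high degree are allowed.
For \(r \times r \times r\) tensors, however, we find an open set of targets on which linear convergence in projective space requires degree at least \(r/10\).
For these targets and \(r \ge 11\), no minimizing sequence satisfies McClatchey's condition on directions of approach.
\end{abstract}

\section{Introduction}\label{sec:intro}
The analysis of an iterative method usually addresses whether the method converges and how quickly it does so.
For analytic objective functions, both questions can be approached through the {\L}ojasiewicz gradient inequality \cite{AMA,SU}, provided that the iterates have a cluster point.
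In low-rank approximation of tensors they often have none.

Fix an order \(d \ge 3\), a target \(\ttensor{T} \in \R^{n_1 \times \dots \times n_d}\), and a rank \(r\).
A tuple of parameters \(\tvector{x} = (A_1, \dots, A_d)\), with \(A_i \in \R^{n_i \times r}\), determines \emph{summands} \(\ttensor{X}^1, \dots, \ttensor{X}^r\), where \(\ttensor{X}^j\) is the tensor product of the \(j\)-th columns.
Their sum \(\tau(\tvector{x})\) is the \emph{fitted tensor}.
One wishes to minimize
\[ f(\tvector{x}) = \|\tau(\tvector{x}) - \ttensor{T}\|^2 \,. \]
We write \(f_* = \inf f\), and call \(\ttensor{T}\) \emph{ill-posed} if \(f_*\) is not attained.
Such targets can form a set of positive measure \cite{DSL}, and for them the summands of every minimizing sequence diverge \cite{KDS}.

McClatchey \cite{McC} proposed to study these sequences in projective space, by means of the bounded rational function
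\[ \hat f(\tvector{x}) = \min_{\lambda \in \R} \|\lambda \tau(\tvector{x}) - \ttensor{T}\|^2 \qquad (\tau(\tvector{x}) \ne 0) \,, \]
whose infimum is also \(f_*\).
Divergence then becomes approach to a singularity \(\tvector{x}^*\), at which \(\tau(\tvector{x}^*) = 0\).
He proved convergence theorems, with linear or algebraic upper bounds on the rate, under a condition that for \(\hat f\) reads as follows.
Let \(\tau_\nu\) be the lowest nonzero homogeneous part of \(\tvector{v} \mapsto \tau(\tvector{x}^* + \tvector{v})\).
A sequence with cluster point \(\tvector{x}^*\) satisfies the condition if
\begin{equation}\label{eqn:A4}
\tau_\nu(\tvector{v}) \ne 0 \quad\text{for every cluster point \(\tvector{v}\) of}\quad \left\{ \frac{\tvector{x}_k - \tvector{x}^*}{\|\tvector{x}_k - \tvector{x}^*\|} \right\}_{k \in \mathbb{N}} \,. \tag{A4}
\end{equation}
Since almost every direction is safe in this sense, he suggested that the condition is likely to hold.

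Much is known about convergence itself.
Kurdyka's gradient inequality \cite{Kur} does not need continuity at the boundary of the domain.
A recent theorem of Do, Jentzen, and Kuckuck \cite{DJK} implies that every normalized summand has a limit along the gradient flow of \(f\).
Less is known about speed.
Alternating Least Squares (ALS) converges linearly near nondegenerate solutions \cite{Usc,HINW} and can converge sublinearly at degenerate ones \cite{EK}.
The slow progress that accompanies diverging summands, known as a swamp, has been studied through model problems \cite{Paa,Moh}.
Remedies often consist of a better search direction or step length \cite{RCH,PTC,BV}.
We are not aware of an earlier result that limits what such remedies can achieve.

To obtain one, we leave the directions completely free.
A \emph{search path} is a sequence \(\{\tvector{x}_k\}_{k \ge 1}\) together with polynomial curves \(\gamma_k\), its \emph{steps}, such that \(\gamma_k(0) = \tvector{x}_k\) and \(\gamma_k(1)\) has the same summands as \(\tvector{x}_{k+1}\), in some order.
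Thus the factors may be renormalized between steps.
When the objective is \(\hat f\), we require \(\tau(\tvector{x}_k) \ne 0\) and also permit a common nonzero factor in the summands.
The path has \emph{degree} at most \(m\) if every \(\gamma_k\) does, and \emph{fitted degree} at most \(D\) if every \(\tau \circ \gamma_k\) does.
One may always take \(D = dm\).
Straight steps have \(m = 1\), and straight steps in a single factor matrix have \(D = 1\).

Any two points are joined by a segment, so a lower bound must take account of the objective between the iterates.
Let \(F\) be \(f\) or \(\hat f\).
Our first condition forbids a step to cross a barrier:
\begin{equation}\label{eqn:B1}
F(\gamma_k(t)) \le F(\tvector{x}_k) \quad\text{for all \(k\) and all \(t \in [0,1]\) at which it is defined.} \tag{B1}
\end{equation}
The second is stronger:
\begin{equation}\label{eqn:B2}
F \circ \gamma_k \text{ is nonincreasing on } [0,1] \text{ for all } k \,. \tag{B2}
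\end{equation}
ALS satisfies \eqref{eqn:B2}, as does any line search that stops at or before the first local minimum in a descent direction.

\begin{theorem}\label{thm:main}
Let \(d \ge 3\) and \(r \le \min_i n_i\).
There is a semialgebraic set \(\mathcal{E}\) of measure zero with the following property.
Let \(\ttensor{T} \notin \mathcal{E}\) be ill-posed, and consider any search path for \(f\) of fitted degree at most \(D\).
Put \(e_k = f(\tvector{x}_k) - f_*\), and let \(\omega_k\) be the difference between the maximum and the minimum of \(f \circ \gamma_k\) on \([0,1]\).
If \(e_k \to 0\), then
\begin{equation}\label{eqn:main}
\sum_k \omega_k^{1/(2D)} = \infty \,.
\end{equation}
Moreover:
\begin{enumerate}
\item Under \eqref{eqn:B1}, \(\sum_k e_k^{1/(2D)} = \infty\). In particular, \(e_k\) is not \(O(k^{-s})\) for any \(s > 2D\).
\item Under \eqref{eqn:B2}, \(e_k\) is not \(O(k^{-s})\) for any \(s > 2D - 1\), and \(e_k \ge \exp(-C k^{1 - 1/(2D)})\) for all \(k\), where \(C\) depends on the path.
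\end{enumerate}
If \(d = 3\) and \(r = 2\), then \(\mathcal{E}\) may be taken to be empty.
\end{theorem}

For straight steps and order three, the first bound has exponent six.
It cannot be improved.

\begin{theorem}\label{thm:sharp}
Let \(d = 3\) and \(r = 2\).
For every ill-posed target there are constants \(0 < c < C\) and a search path for \(f\) with straight steps that satisfies \eqref{eqn:B1} and \(c k^{-6} \le f(\tvector{x}_k) - f_* \le C k^{-6}\).
\end{theorem}

One might expect \(\hat f\) to obey the same bounds.
It does not, but the benefit of projective space is limited.

\begin{theorem}\label{thm:projective}
\begin{enumerate}
\item For every ill-posed target there is a search path for \(\hat f\), of bounded degree, that satisfies \eqref{eqn:B2} and \(\hat f(\tvector{x}_k) - f_* = O(2^{-k})\).
Its steps may be taken straight if \(d = 3\) and \(r = 2\), or if some sequence along which \(\hat f \to f_*\) satisfies \eqref{eqn:A4}.
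\item For each \(r \ge 2\) there is a nonempty open set \(\mathcal{U}_r \subset \R^{r \times r \times r}\) of targets, ill-posed for rank \(r\), for which degree \(r - 1\) suffices in the first part.
If \(1 \le m < r/10\), there is \(\theta = \theta(r,m) > 0\) such that, for \(\ttensor{T} \in \mathcal{U}_r\), every search path for \(\hat f\) of degree at most \(m\) has
\[ \sum_k h_k^{\theta} = \infty \,, \qquad\text{where}\quad h_k = \sup_{0 \le t \le 1} \hat f(\gamma_k(t)) - f_* \,. \]
In particular, under \eqref{eqn:B1} the values \(\hat f(\tvector{x}_k)\) do not converge linearly to \(f_*\).
\end{enumerate}
\end{theorem}

The idea of bounding an entire class of methods by studying polygonal paths in a narrow region comes from the theory of interior point methods \cite{ABGJ,ADLNV}.
Our obstruction is of a different kind: we continue each step to complex values of its parameter, and count zeros.
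The paper proceeds as follows.
\begin{itemize}
\item \Cref{sec:affine} finds a polynomial that must tend to zero if the summands are to diverge, yet has no complex zero near a step. This proves \cref{thm:main}.
\item \Cref{sec:projective} treats \(\hat f\), where such zeros do occur, by comparing winding numbers. This proves \cref{thm:projective}.
\item \Cref{sec:application} identifies the algorithms to which the bounds apply, proves \cref{thm:sharp}, and returns to \eqref{eqn:A4}.
\end{itemize}
We use standard facts on semialgebraic sets from \cite{BCR}: stratification, dimension of fibers and images, semialgebraic choice, and Puiseux expansion of functions of one variable.
The letters \(c\) and \(C\) denote positive constants that may change from line to line.

\section{On the progress made by one step}\label{sec:affine}
Two difficulties stand in the way of a lower bound.
First, the length of a step in parameter space means little, because the factors may be rescaled at will.
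Second, diverging summands can form complicated configurations, for which no classification is available at general rank.
We avoid both by measuring progress with a single function of the summands.

Let \(\mathcal{S}\) be the closure of the image of \(\tau\).
It is a closed semialgebraic cone, and \(f_*\) is the squared distance from \(\ttensor{T}\) to \(\mathcal{S}\).
Write \(\ttensor{Y}_{(i)}\) for the \(i\)-th unfolding of a tensor \(\ttensor{Y}\), a matrix with \(n_i\) rows.
Let \(\Pi_i(\ttensor{Y})\) be the sum of the squares of its \(r \times r\) minors, and let \(\Pi = \Pi_1 \cdots \Pi_d\).
These are polynomials, and we evaluate them at complex tensors without conjugation.

\begin{definition}
A tensor \(\ttensor{Y} \in \mathcal{S}\) is \emph{concise} if every unfolding has rank \(r\); that is, if \(\Pi(\ttensor{Y}) > 0\).
\end{definition}

\subsection{The volume of the factors changes slowly}
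Define
\[ P(\tvector{x}) = \prod_{i=1}^d \det(A_i^T A_i) \,. \]
This depends only on the unordered summands.
Indeed, multiplying the factors of one summand by \(\mu_1, \dots, \mu_d\) multiplies \(P\) by \((\mu_1 \cdots \mu_d)^2\).

We have \(\tau(\tvector{x})_{(i)} = A_i U_i^T\), where the \(j\)-th column of \(U_i\) is the tensor product of the \(j\)-th columns of the other factor matrices.
The Cauchy--Binet formula gives the polynomial identity
\begin{equation}\label{eqn:binet}
\Pi_i(\tau(\tvector{x})) = \det(A_i^T A_i) \, \det(U_i^T U_i) \,,
\end{equation}
so \(P\) divides \(\Pi \circ \tau\).

It is known that diverging summands force the normalized factor matrices toward rank deficiency \cite{KDS}.
We need a version of this fact for \(P\).

\begin{lemma}\label{lem:size}
If \(\ttensor{Y} = \tau(\tvector{x})\) is concise, then
\[ \max_j \|\ttensor{X}^j\|^2 \le \frac{\|\ttensor{Y}\|^2 \, \Pi_1(\ttensor{Y})}{P(\tvector{x})} \,. \]
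\end{lemma}
\begin{proof}
Let \(w_j = \|\ttensor{X}^j\|\).
Scale the columns of \(A_i\) and of \(U_1\) to unit length, and let \(v_i\) and \(v'\) be the \(r\)-dimensional volumes that they span.
Such a volume is the product of the distances from each column to the span of its predecessors, in any order, and each distance is at most one.

The predecessors of a column of \(U_1\) lie in the tensor product of the span of the corresponding columns of \(A_2\) with \(\R^{n_3 \times \dots \times n_d}\).
Comparing distances gives \(v' \ge v_2\).
By \eqref{eqn:binet},
\[ P(\tvector{x})^{1/2} = v_1 \cdots v_d \prod_j w_j = \Pi_1(\ttensor{Y})^{1/2} \, \frac{v_2 v_3 \cdots v_d}{v'} \le \Pi_1(\ttensor{Y})^{1/2} \, v_3 \,. \]
Now contract the third mode of \(\ttensor{Y}\) with a unit vector in the range of \(A_3\) that is orthogonal to all columns but the \(j\)-th.
The result has norm at least \(w_j v_3\), so \(w_j v_3 \le \|\ttensor{Y}\|\).
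The two inequalities give the claim.
\end{proof}

The next lemma is the heart of \cref{thm:main}.
It places no restriction on the size of the parameters or of the step.

\begin{lemma}\label{lem:step}
Let \(\mathcal{K}\) be a compact set of concise tensors, and fix \(\ttensor{T}\) and \(D\).
There are \(\omega_0, C > 0\) with the following property.
Suppose that \(\gamma\) is a polynomial curve, that \(\tau \circ \gamma\) has degree at most \(D\), and that \(\tau(\gamma(0)) \in \mathcal{K}\).
If the maximum and the minimum of \(f \circ \gamma\) on \([0,1]\) differ by at most \(\omega \le \omega_0\), then
\[ \left| \log \frac{P(\gamma(1))}{P(\gamma(0))} \right| \le C \omega^{1/(2D)} \,. \]
\end{lemma}
\begin{proof}
We may assume \(0 < \omega \le 1\), since the case \(\omega = 0\) follows by a limit.
Put \(\ttensor{Y}(t) = \tau(\gamma(t))\) and \(\rho = \omega^{-1/(2D)} \ge 1\).
All constants below depend only on \(\mathcal{K}\), \(\ttensor{T}\), and \(D\).

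The polynomial \(f(\gamma(t)) - f(\gamma(0))\) has degree at most \(2D\) and is bounded by \(\omega\) on \([0,1]\).
By equivalence of norms its coefficients are \(O(\omega)\), so it is bounded by \(C \omega \rho^{2D} = C\) on \([-\rho, \rho]\).
For real \(t\) we have \(f(\gamma(t)) = \|\ttensor{Y}(t) - \ttensor{T}\|^2\), and therefore \(\|\ttensor{Y}(t)\| \le C\) on \([-\rho, \rho]\).
Equivalence of norms, applied now to \(s \mapsto \ttensor{Y}(\rho s)\), gives
\[ \|\ttensor{Y}(t) - \ttensor{Y}(0)\| \le C |t| / \rho \qquad\text{for all complex \(t\) with } |t| \le \rho \,. \]
The polynomial \(\Pi\) has no zero in some complex neighborhood of \(\mathcal{K}\).
Hence \(\Pi(\ttensor{Y}(t))\) has no zero in the disc \(|t| \le c\rho\).

By \eqref{eqn:binet}, \(P(\gamma(t))\) divides the nonzero polynomial \(\Pi(\ttensor{Y}(t))\), whose degree is at most \(2rdD\).
Thus
\[ P(\gamma(t)) = P(\gamma(0)) \prod_l (1 - t/z_l) \,, \]
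with at most \(2rdD\) factors and with every \(|z_l| > c\rho\).
Choose \(\omega_0\) so small that \(c\rho \ge 2\).
At \(t = 1\), the logarithm of the modulus of each factor is at most \(2/(c\rho)\) in absolute value.
\end{proof}

\subsection{Almost every target has only concise limits}
To use these lemmas, we must know that the fitted tensors stay away from the zeros of \(\Pi\).

\begin{lemma}\label{lem:generic}
Let \(r \le \min_i n_i\), and let \(\mathcal{E}\) be the set of targets that have a nearest point in \(\mathcal{S}\) which is not concise.
Then \(\mathcal{E}\) is semialgebraic and has measure zero.
\end{lemma}
\begin{proof}
Let \(N = n_1 \cdots n_d\), and fix a mode \(i\).
Partition the set of \(\ttensor{Y} \in \mathcal{S}\) with \(\operatorname{rank} \ttensor{Y}_{(i)} < r\) into finitely many semialgebraic manifolds on which this rank is constant.
Let \(\mathcal{M}\) be one of them, and let \(\ttensor{Y} \in \mathcal{M}\).
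We identify tensors with their \(i\)-th unfoldings.

Parameters for which \(U_i\) has rank \(r\) are dense, so \(\ttensor{Y}\) is a limit of tensors fitted by such parameters.
Along a subsequence, the ranges of the matrices \(U_i\) converge to a subspace \(E\) of dimension \(r\).
Because \(A_i\) may be chosen freely,
\[ \ttensor{Y} \in \R^{n_i} \otimes E \subset \mathcal{S} \,. \]
Select a nonzero \(\tvector{a} \in \R^{n_i}\) orthogonal to the column space of \(\ttensor{Y}_{(i)}\), and a nonzero \(\tvector{b} \in E\) orthogonal to its row space.
Both exist because the rank is less than \(r\).
The tensor \(\tvector{a} \otimes \tvector{b}\) is normal at \(\ttensor{Y}\) to the manifold of matrices of the same rank, and thus to \(\mathcal{M}\).

If \(\ttensor{Y}\) is a nearest point to \(\ttensor{T}\), then \(\ttensor{T} - \ttensor{Y}\) is normal to \(\mathcal{M}\) and orthogonal to \(\R^{n_i} \otimes E\).
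In particular it is orthogonal to \(\tvector{a} \otimes \tvector{b}\), so it lies in a proper subspace of the normal space.
The semialgebraic set of all such pairs \((\ttensor{Y}, \ttensor{T})\) therefore has fibers of dimension less than \(N - \dim \mathcal{M}\) over \(\mathcal{M}\).
It has dimension less than \(N\), and so does its projection to the space of targets.
\end{proof}

For rank two and order three, no exception is needed.
Let \(\ttensor{W} \in \R^{2 \times 2 \times 2}\) have entries \(\ttensor{W}_{100} = \ttensor{W}_{010} = \ttensor{W}_{001} = 1\), and all others zero.
For a triple \(g = (g_1, g_2, g_3)\) of linear maps, let \(g \cdot \ttensor{Y}\) denote the result of applying \(g_i\) in mode \(i\).
We use the following result of de Silva and Lim.

\begin{proposition}[{\cite[Theorem~1.1]{DSL}}]\label{prop:dsl}
A real tensor of order three that is a limit of tensors of rank at most two, but has rank greater than two, equals \(g \cdot \ttensor{W}\) for some injective maps \(g_i : \R^2 \to \R^{n_i}\).
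\end{proposition}

\subsection{A lower bound for diverging sequences}
\begin{proof}[Proof of \cref{thm:main}]
Take \(\mathcal{E}\) from \cref{lem:generic}.
Then all nearest points to \(\ttensor{T}\) in \(\mathcal{S}\) are concise.
If \(d = 3\) and \(r = 2\), this holds for every ill-posed target by \cref{prop:dsl}.

Suppose that \(e_k \to 0\).
The fitted tensors approach the compact set of nearest points, so eventually they lie in a compact set of concise tensors.
If \(\omega_k \not\to 0\), then \eqref{eqn:main} is clear.
Otherwise \cref{lem:step} applies to all but finitely many steps.
Together with \cref{lem:size}, it shows that the largest norm \(R_k\) of a summand of \(\tvector{x}_k\) satisfies
\begin{equation}\label{eqn:growth}
\log (1 + R_k) \le C + C \sum_{l < k} \omega_l^{1/(2D)} \,.
\end{equation}
On the other hand, \(f\) attains a minimum among parameters whose summands have norm at most \(R\).
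That minimum exceeds \(f_*\), and it is a semialgebraic function of \(R\).
Hence, for some \(p > 0\),
\begin{equation}\label{eqn:power}
e_k \ge c \, (1 + R_k)^{-p} \,.
\end{equation}
Thus \(R_k \to \infty\), and \eqref{eqn:main} follows from \eqref{eqn:growth}.

Under \eqref{eqn:B1} the positive sequence \(e_k\) is nonincreasing, and the remaining claims are trivial unless \(e_k \to 0\).
Since \(\omega_k \le e_k\), the first follows from \eqref{eqn:main}.

Under \eqref{eqn:B2} we have \(\omega_k = e_k - e_{k+1}\), and H\"older's inequality gives
\[ \sum_{a \le k < b} \omega_k^{1/(2D)} \le (b - a)^{1 - 1/(2D)} \, e_a^{1/(2D)} \,. \]
If \(e_k = O(k^{-s})\) with \(s > 2D - 1\), then summing over the blocks \(a = 2^j\), \(b = 2^{j+1}\) contradicts \eqref{eqn:main}.
Taking instead \(a = 1\), and applying \eqref{eqn:growth} and \eqref{eqn:power}, gives the bound for each \(k\).
\end{proof}

\section{On line search in projective space}\label{sec:projective}
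The proof of \cref{lem:step} fails for \(\hat f\), because \(\tau \circ \gamma\) may vanish close to a step without affecting the error.
We first show that this can be exploited, and then that it can be exploited only so far.

\subsection{Curves that reach a singularity}
The curves used here are the approximate decompositions of algebraic complexity theory \cite{BCS}.

\begin{proof}[Proof of the first part of \cref{thm:projective}]
It suffices to find a polynomial curve \(\gamma\), of the stated degree, with \(\hat f(\gamma(t)) \to f_*\) as \(t \downarrow 0\).
The rational function \(\hat f \circ \gamma - f_*\) is then positive, increasing, and \(O(t)\) on some interval \((0, t_0]\).
We take \(\tvector{x}_k = \gamma(2^{-k} t_0)\), and use the pieces of \(\gamma\) as steps.

Let \(\ttensor{Z}\) be a nearest point to \(\ttensor{T}\) in \(\mathcal{S}\).
It is nonzero, since \(\ttensor{T}\) is ill-posed.
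Choose \(\tvector{x}(t)\) semialgebraically so that \(\|\tau(\tvector{x}(t)) - \ttensor{Z}\| \le t\).
After \(t\) is replaced by a power of itself, the entries of \(\tvector{x}(t)\) are convergent Laurent series.
Truncation at high order changes the fitted tensor by \(o(1)\), and multiplication by a power of \(t\) does not change \(\hat f\).
This produces \(\gamma\).

If \(d = 3\) and \(r = 2\), then \(\ttensor{Z} = g \cdot \ttensor{W}\).
The summands \((1,t)^{\otimes 3}\) and \(-(1,0)^{\otimes 3}\) have sum \(t \ttensor{W} + O(t^2)\), and applying \(g\) gives a straight \(\gamma\).

Finally, let a minimizing sequence satisfy \eqref{eqn:A4}.
Pass to a subsequence that converges to \(\tvector{x}^*\) with a limiting direction \(\tvector{v}\).
Both \(\tau(\tvector{x}_k) / \|\tvector{x}_k - \tvector{x}^*\|^{\nu}\) and \(\tau(\tvector{x}^* + t\tvector{v}) / t^{\nu}\) tend to the nonzero tensor \(\tau_\nu(\tvector{v})\).
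Thus \(\hat f\) has the same limit along both, and we take \(\gamma(t) = \tvector{x}^* + t\tvector{v}\).
\end{proof}

\subsection{All summands collide on an open set of targets}
For the rest of this section, tensors have size \(r \times r \times r\) with \(r \ge 2\), and their indices run from \(0\) to \(r - 1\).
We denote the factor matrices by \(A = (a_{ij})\), \(B = (b_{ij})\), and \((c_{ij})\).
Let \(\ttensor{J}\) have entry one where the three indices sum to \(r - 1\), and zero elsewhere.

The tensor \(\ttensor{J}\) represents multiplication of polynomials modulo \(u^r\), and it has a classical approximation by interpolation \cite{BCS}.
Put \(\tvector{v}(u) = (1, u, \dots, u^{r-1})^T\).
For distinct \(u_1, \dots, u_r\), define
\[ \ttensor{J}_{\tvector{u}} = \sum_{j=1}^r \frac{\tvector{v}(u_j)^{\otimes 3}}{\pi_j} \,, \qquad \pi_j = \prod_{l \ne j} (u_j - u_l) \,. \]
An entry with index sum \(s\) is the divided difference of \(u^s\).
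It is zero if \(s < r - 1\), and otherwise is the complete homogeneous symmetric polynomial of degree \(s - r + 1\) in \(\tvector{u}\).
In particular \(\ttensor{J}_{\tvector{u}} \to \ttensor{J}\) as \(\tvector{u} \to 0\).

Let \(Y_0, Y_1\) be the slices of \(\ttensor{Y}\) with third index \(0\) and \(1\).
For \(\ttensor{Y}\) near \(\ttensor{J}\), the slice \(Y_0\) is invertible, and we put \(M(\ttensor{Y}) = Y_1 Y_0^{-1}\).
Jordan forms of such matrices are a familiar tool for diverging summands \cite{Ste}.
The matrix \(M(\ttensor{J})\) has ones on the superdiagonal and zeros elsewhere.

\begin{lemma}\label{lem:normal}
Let \(\ttensor{Y} = \tau(\tvector{x})\) tend to \(\ttensor{J}\), where \(\tvector{x}\) may be real or complex.
Then the numbers \(u_j = c_{1j}/c_{0j}\) are eventually defined and distinct.
They are the eigenvalues of \(M(\ttensor{Y})\), and they tend to zero.
Further, uniformly in \(\tvector{x}\):
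\begin{enumerate}
\item \(\ttensor{X}^j_{000} \, \pi_j \to 1\) for each \(j\).
\item For each set \(G\) of \(p\) columns,
\[ \det (a_{ij})_{0 \le i < p,\, j \in G} = (1 + o(1)) \, \Delta_G \prod_{j \in G} a_{0j} \ne 0 \,, \qquad \Delta_G = \prod_{j, l \in G,\ j < l} (u_l - u_j) \,. \]
\item \(\ttensor{Y} = g \cdot \ttensor{J}_{\tvector{u}}\), where \(g\) tends to the identity and is real if \(\tvector{x}\) is real.
\end{enumerate}
\end{lemma}
\begin{proof}
We have \(Y_i = A \diag(c_{ij})_j B^T\).
Since \(Y_0\) is invertible, so are \(A\) and \(B\), and each \(c_{0j}\) is nonzero.
Thus \(M = M(\ttensor{Y}) = A \diag(u_j) A^{-1}\), and \(\tvector{u} \to 0\) because \(M(\ttensor{J})\) is nilpotent.

Let \(K\) have rows \(\tvector{e}_0^T M^i\) for \(0 \le i < r\), and let \(V\) have columns \(\tvector{v}(u_j)\).
Then \(K \to I\) and
\begin{equation}\label{eqn:krylov}
K A = V \diag(a_{0j}) \,.
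\end{equation}
The left side is invertible, so the \(u_j\) are distinct and the \(a_{0j}\) are nonzero.

By \eqref{eqn:krylov}, \(\sum_l \ttensor{X}^l_{000} \tvector{v}(u_l) = K Y_0 \tvector{e}_0\), which tends to \(\tvector{e}_{r-1}\).
Pair this with the coefficient vector of \(\prod_{l \ne j}(u - u_l)\), which also tends to \(\tvector{e}_{r-1}\).
This proves the first claim.

Let \(V_G\) consist of the columns of \(V\) in \(G\), and let \(V_G'\) be its first \(p\) rows.
Reducing powers of \(u\) modulo \(\prod_{j \in G}(u - u_j)\) gives \(V_G = \left[\begin{smallmatrix} I \\ H \end{smallmatrix}\right] V_G'\) with \(H \to 0\).
The first \(p\) rows of \(K^{-1} \left[\begin{smallmatrix} I \\ H \end{smallmatrix}\right]\) tend to the identity, and \(\det V_G' = \Delta_G\).
The second claim now follows from \eqref{eqn:krylov}.

The transposed slices give, in the same way, a matrix \(K' \to I\) with \(K'B = V \diag(b_{0j})\).
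Since \(V\) is invertible, there is then a matrix \(g_3\) with
\[ (K, K', I) \cdot \ttensor{Y} = (I, I, g_3) \cdot \ttensor{J}_{\tvector{u}} \,. \]
Both the left side and \(\ttensor{J}_{\tvector{u}}\) tend to \(\ttensor{J}\), whose third unfolding has rank \(r\).
Hence \(g_3 \to I\).
\end{proof}

A collision of all \(r\) summands may appear too special to occur for an open set of targets.
It does occur, because the \(u_j\) must be real, and this gives \(\mathcal{S}\) a cusp.

\begin{lemma}\label{lem:open}
There is a nonempty open set \(\mathcal{U}_r\) of ill-posed targets such that each \(\ttensor{T} \in \mathcal{U}_r\) has a nearest point \(\ttensor{Z} = g \cdot \ttensor{J}\) in \(\mathcal{S}\), with \(g\) invertible, and
\begin{equation}\label{eqn:quadratic}
\|\ttensor{Y} - \ttensor{T}\|^2 - \|\ttensor{Z} - \ttensor{T}\|^2 \ge \tfrac12 \|\ttensor{Y} - \ttensor{Z}\|^2 \qquad\text{for all } \ttensor{Y} \in \mathcal{S} \,.
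\end{equation}
\end{lemma}
\begin{proof}
The map \(g \mapsto g \cdot \ttensor{J}\) has constant rank, so it takes a suitable neighborhood of the identity onto a submanifold \(\mathcal{M} \subset \mathcal{S}\).
Near \(\ttensor{J}\), define the smooth function
\[ \psi(\ttensor{Y}) = \tr \big( M(\ttensor{Y})^2 \big) - \tfrac1r \big( \tr M(\ttensor{Y}) \big)^2 \,. \]
On a real fitted tensor it equals \(\sum_j (u_j - \bar u)^2 > 0\), where \(\bar u\) is the mean of the \(u_j\).
It vanishes on \(\mathcal{M}\), because the ratios \(c_{1j}/c_{0j}\) of \(g \cdot \ttensor{J}_{\tvector{u}}\) have a common limit as \(\tvector{u} \to 0\).
In particular, no point of \(\mathcal{M}\) near \(\ttensor{J}\) is a fitted tensor.

Let \(\ttensor{Y}\) be a real fitted tensor near \(\ttensor{J}\).
A translation of \(u\) acts linearly on \(\tvector{v}(u)\), so in the third part of \cref{lem:normal} we may replace \(u_j\) by \(u_j - \bar u\).
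The symmetric polynomial of degree one then vanishes, and those of higher degree are \(O(\psi(\ttensor{Y}))\).
Hence there is \(\ttensor{Z}' \in \mathcal{M}\) with
\begin{equation}\label{eqn:cusp}
\|\ttensor{Y} - \ttensor{Z}'\| \le C \psi(\ttensor{Y}) \,.
\end{equation}

Consider the targets
\[ \ttensor{T} = \ttensor{Z} - \eta \, (\nabla \psi(\ttensor{Z}) + \ttensor{N}) \,, \]
where \(\ttensor{Z} \in \mathcal{M}\) is close to \(\ttensor{J}\), the tensor \(\ttensor{N}\) is normal to \(\mathcal{M}\) at \(\ttensor{Z}\), and \(\|\ttensor{N}\| < \eta_0\).
The gradient is also normal to \(\mathcal{M}\).
For small fixed \(\eta > 0\), these targets form an open set, by the tubular neighborhood theorem.
The left side of \eqref{eqn:quadratic} equals
\begin{equation}\label{eqn:expand}
\|\ttensor{Y} - \ttensor{Z}\|^2 + 2\eta \, \langle \nabla \psi(\ttensor{Z}) + \ttensor{N}, \ttensor{Y} - \ttensor{Z} \rangle \,.
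\end{equation}
For fitted \(\ttensor{Y}\) in a fixed neighborhood of \(\ttensor{J}\), Taylor's theorem and \eqref{eqn:cusp} give
\begin{align*}
\langle \nabla \psi(\ttensor{Z}), \ttensor{Y} - \ttensor{Z} \rangle &\ge \psi(\ttensor{Y}) - C \|\ttensor{Y} - \ttensor{Z}\|^2 \,, \\
|\langle \ttensor{N}, \ttensor{Y} - \ttensor{Z} \rangle| &\le C \eta_0 \left( \psi(\ttensor{Y}) + \|\ttensor{Z}' - \ttensor{Z}\|^2 \right) \,.
\end{align*}
Here \(\|\ttensor{Z}' - \ttensor{Z}\| \le C \|\ttensor{Y} - \ttensor{Z}\|\), by \eqref{eqn:cusp} and \(\psi(\ttensor{Z}) = 0\).
Choosing first \(\eta_0\) and then \(\eta\) small makes \eqref{eqn:expand} at least \(\frac12 \|\ttensor{Y} - \ttensor{Z}\|^2\).
Outside that neighborhood \(\|\ttensor{Y} - \ttensor{Z}\|\) is bounded below, and the same conclusion holds for small \(\eta\).

By continuity, \eqref{eqn:quadratic} holds on all of \(\mathcal{S}\).
Thus \(\ttensor{Z}\) is the only nearest point, and \(\ttensor{T}\) is ill-posed.
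\end{proof}

\subsection{Curves of low degree can barely narrow the collision}
For parameters whose fitted tensor is close to \(\ttensor{J}\) after rescaling, define the \emph{spread}
\[ L(\tvector{x}) = \max_{j,l} |u_j - u_l| > 0 \,. \]
It is unchanged if summands are rescaled or permuted.
We shall see that a change of spread along a curve forces one group of the \(u_j\) to separate from all the others at some complex value of the parameter.
This produces more poles than a curve of low degree can supply.

\begin{lemma}\label{lem:spread}
Let \(r > 10m\).
There are \(\sigma_0, \beta, C > 0\) with the following property.
Let \(\gamma\) be a real polynomial curve of degree at most \(m\), let \(\ttensor{Y}(t) = \tau(\gamma(t))\), and let \(\lambda(t) = \ttensor{Y}_{r-1,0,0}(t)\).
If \(\lambda(0)\lambda(1) \ne 0\) and, for some \(\sigma \le \sigma_0\),
\begin{equation}\label{eqn:tube}
\|\ttensor{Y}(t) - \lambda(t) \ttensor{J}\| \le \sigma |\lambda(t)| \qquad\text{for } t \in [0,1] \,,
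\end{equation}
then \(L(\gamma(1)) \ge (1 - C\sigma^{\beta}) \, L(\gamma(0))\).
\end{lemma}
\begin{proof}
The supremum of \(1 - L(\gamma(1))/L(\gamma(0))\) over these curves is a semialgebraic function of \(\sigma\).
It therefore suffices to show that it tends to zero with \(\sigma\).
Suppose instead that there are curves \(\gamma_q\), with \(\sigma_q \to 0\), for which \(L(\gamma_q(1)) \le (1 - \eta) L(\gamma_q(0))\) with \(\eta > 0\) fixed.
We pass to subsequences without comment.

Define rational functions of degree at most \(2m\) by
\[ \delta_{jl}^q(t) = \frac{u_j(\gamma_q(t)) - u_l(\gamma_q(t))}{L(\gamma_q(0))} \,. \]
By \cref{lem:normal} the \(u_j\) are bounded on \([0,1]\) away from the zeros of \(\lambda\), so these functions have no poles on \([0,1]\).

\emph{Choice of a scale.}
On some subinterval, \(\max_{j,l} \delta_{jl}^q\) passes from \(1\) to \(1 - \eta\) and stays between these values.
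Since the degrees are bounded, the subinterval splits into boundedly many pieces on which the maximum is one monotone function.
We may thus fix a pair \(j_0, l_0\) and an interval \(I\) such that, on one piece, \(\delta^q = \delta^q_{j_0 l_0}\) is monotone and takes every value in \(I\).

The critical values of \(\delta^q\), together with \(\delta^q(\infty)\), are bounded in number.
We may therefore fix a disc that avoids them and whose real diameter lies in \(I\).
Let \(w\) be its center.
The inverse of \(\delta^q\) on the chosen piece extends to a univalent function \(t_q\) on this disc.
By compactness of normalized univalent functions, \((t_q - t_q(w))/t_q'(w)\) converges to a univalent function.

Substitute \(t_q(w) + t_q'(w) t\) for \(t\), which does not change degrees.
There is now a fixed real interval on which \eqref{eqn:tube} holds, every \(|\delta^q_{jl}|\) is at most one, and \(\delta^q\) converges to a nonconstant function.

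\emph{Passage to a limit.}
Normalize the joint coefficient vector of the numerator and denominator of each \(\delta^q_{jl}\), and pass to its limit.
The bound on the real interval prevents the limiting denominator from being zero.
Thus \(\delta^q_{jl}\) converges to a rational function \(\delta_{jl}\), locally uniformly off a finite subset of \(\mathbb{C}\).
In the same way, \eqref{eqn:tube} gives \(\ttensor{Y}_q/\lambda_q \to \ttensor{J}\), locally uniformly off a finite set.

The function \(\delta_{j_0 l_0}\) is not constant, so it has a pole \(z\) on the Riemann sphere.
Let \(e \ge 1\) be the greatest order of a pole at \(z\) among all \(\delta_{jl}\).
Call \(j\) and \(l\) equivalent if \(\delta_{jl}\) does not have a pole of order \(e\) there.
This is an equivalence relation, because \(\delta_{jl} = \delta_{ji} + \delta_{il}\), and it has at least two classes.
Let \(G\) be a smallest class, of size \(p \le r/2\).

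\emph{Comparison of winding numbers.}
Take a small circle \(\Gamma\) about \(z\), or a large circle if \(z = \infty\), that avoids the exceptional points.
For large \(q\), each \(u_j - u_l\) with \(j \in G\) and \(l \notin G\) has the same winding number \(\pm e\) along \(\Gamma\).
The left side of the identity
\begin{equation}\label{eqn:resultant}
\prod_{j \in G,\ l \notin G} (u_j - u_l) = \pm \, \Delta_G^{-2} \prod_{j \in G} \pi_j
\end{equation}
therefore has winding number of modulus \(e p (r - p)\).

Apply \cref{lem:normal} to \(\ttensor{Y}_q/\lambda_q\) on \(\Gamma\), absorbing \(1/\lambda_q\) in the third factor matrix.
Up to a factor that tends uniformly to one, \(\pi_j\) equals \(\lambda_q/\ttensor{X}^j_{000}\), a quotient of polynomials of degree at most \(3m\).
Its winding number has modulus at most \(3m\).
Up to such a factor, \(\Delta_G\) is a quotient of polynomials of degree at most \(pm\), so its winding number has modulus at most \(pm\).
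Now \eqref{eqn:resultant} gives
\[ e p (r - p) \le 3pm + 2pm \,. \]
Hence \(r/2 \le r - p \le 5m\), contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of the second part of \cref{thm:projective}]
Take \(\ttensor{T} \in \mathcal{U}_r\) and \(\ttensor{Z} = g \cdot \ttensor{J}\) from \cref{lem:open}.
With \(u_j = jt\), the tensor \(t^{r-1} g \cdot \ttensor{J}_{\tvector{u}}\) has factors that are polynomials of degree at most \(r - 1\) in \(t\).
Along this curve \(\hat f \to f_*\), so degree \(r - 1\) suffices in the first part.

Now consider a search path of degree at most \(m < r/10\).
We may assume that \(h_k \to 0\).
Apply \(g^{-1}\) to the factor matrices, which does not change degrees.
By \eqref{eqn:quadratic}, every nonzero fitted tensor on the \(k\)-th step then has a multiple within \(C h_k^{1/2}\) of \(\ttensor{J}\).
Thus \eqref{eqn:tube} holds for large \(k\), with \(\sigma = C h_k^{1/2}\), and \cref{lem:spread} gives
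\[ L(\tvector{x}_{k+1}) \ge \big(1 - C h_k^{\beta/2}\big) \, L(\tvector{x}_k) > 0 \,. \]
But \(L(\tvector{x}_k) \to 0\) by \cref{lem:normal}.
The infinite product of these factors must vanish, so \(\sum_k h_k^{\beta/2} = \infty\).
\end{proof}

\section{Algorithms, an example, and implications}\label{sec:application}
Under the hypotheses of \cref{thm:main} on the rank and the target, the following conclusions hold from every starting point.
\begin{itemize}
\item An update of ALS has fitted degree one and satisfies \eqref{eqn:B2}.
This remains true for any order of the modes, for updates of single columns, and when a quadratic proximal term is added.
The excess error is not \(O(k^{-s})\) for any \(s > 1\).
\item If the ALS updates are multiplied by arbitrary relaxation factors in \([0,2]\), then \eqref{eqn:B1} holds.
No schedule of such factors achieves \(s > 2\).
\item Gradient, conjugate gradient, quasi-Newton, Gauss--Newton, and Newton descent directions satisfy \eqref{eqn:B2} if the search stops at or before the first local minimum.
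None of them then achieves \(s > 2d - 1\).
\item A step that minimizes a convex majorant of \(f\), equal to \(f\) at \(\tvector{x}_k\), satisfies \eqref{eqn:B1}.
No such method achieves \(s > 2d\), however many derivatives the majorant uses.
\end{itemize}

Condition \eqref{eqn:B1} need not be verified on the entire step.
Suppose that it holds at \(2D\) fixed, distinct values of \(t\) in \((0,1]\), including \(t = 1\).
Lagrange interpolation of \(f \circ \gamma_k - f_*\) gives \(\omega_k \le C e_k\), and the first numbered conclusion of \cref{thm:main} follows as before.

A method that tests only the end of a step may cross barriers.
This is true of the global line search of \cite{RCH} and of the usual acceptance rules for damped Gauss--Newton steps.
We do not bound the rates of these methods.
What \eqref{eqn:main} shows is that, if one of them converges linearly to \(f_*\), the peak excess errors along its steps cannot decay faster than every power of \(k\).

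\subsection{Example: the exponent six}
Equality in \cref{lem:step} calls for a straight step along which the fitted tensor is nearly constant through second order.
We obtain one by rescaling the factors of the two summands in different ways.

\begin{proof}[Proof of \cref{thm:sharp}]
By \cref{prop:dsl}, a nearest point to \(\ttensor{T}\) has the form \(\ttensor{Z} = g \cdot \ttensor{W}\).
We construct a path in \(\R^{2 \times 2 \times 2}\) and apply \(g\) to it.
The tangent space at \(\ttensor{W}\) to its orbit under changes of bases is \(\{\ttensor{Y} : \ttensor{Y}_{111} = 0\}\), and \(\ttensor{T} - \ttensor{Z}\) is orthogonal to the image of this space under \(g\).
Thus, for some constant \(\kappa\),
\begin{equation}\label{eqn:excess}
\|g \cdot \ttensor{Y} - \ttensor{T}\|^2 - f_* = \kappa \ttensor{Y}_{111} + \|g \cdot (\ttensor{Y} - \ttensor{W})\|^2 \,.
\end{equation}

The path consists of cycles of two steps.
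A cycle begins at the summands
\begin{equation}\label{eqn:node}
\epsilon^{-1} \big(1, \epsilon(1 + z_0)\big)^{\otimes 3} \quad\text{and}\quad -\epsilon^{-1} (1,0)^{\otimes 3} \,.
\end{equation}
Put \(\alpha = \epsilon^{1/3}\).
In each step \(z(t)\) will be an affine function with \(|z| \le \alpha\) on \([0,1]\), whose final value we select later.

\emph{The first step.}
Let \(z(t)\) run from \(z_0\) to \(z_1\).
Put \(\ell_i(t) = 1 + i \alpha t\) for \(i = 1, 2, 3\), and read subscripts cyclically.
For affine functions \(\phi_i\) and \(\chi_i\), consider the straight step
\[ \ttensor{Y}(t) = \epsilon^{-1} \bigotimes_{i=1}^3 (\ell_i, \epsilon \phi_i) - \epsilon^{-1} \bigotimes_{i=1}^3 (\ell_{i+1}, \epsilon \chi_i) \,. \]
Then \(\ttensor{Y}_{000} = 0\), and the entry whose only index \(1\) is in mode \(i\) equals
\[ \ell_{i+2} \, (\phi_i \ell_{i+1} - \chi_i \ell_i) \,. \]
We make this entry equal to
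\[ H_i(t) = 1 + z(t) + \epsilon \, b_i \, t^2 (1 - t) \,. \]
In the variable \(s = \alpha t\), we have \(H_i = 1 + z_0 + (z_1 - z_0) s/\alpha + b_i s^2(\alpha - s)\).
A bounded choice of \(b_i\) therefore makes \(H_i\) vanish at the root of \(\ell_{i+2}\), which is one of \(s = -1, -\frac12, -\frac13\).
The quotient \(H_i/\ell_{i+2}\) is a quadratic in \(s\) with bounded coefficients.

On affine functions with \(\chi(0) = 0\), the linear map \((\phi, \chi) \mapsto \phi \ell_{i+1} - \chi \ell_i\) is injective, because \(\ell_i\) and \(\ell_{i+1}\) are coprime and nonzero at the origin.
It is thus a bijection onto the quadratics, and in the variable \(s\) it does not depend on \(\alpha\).
We obtain \(\phi_i\) and \(\chi_i\) with bounded coefficients, with \(\chi_i(0) = 0\) and \(\phi_i(0) = 1 + z_0\).
The step begins at \eqref{eqn:node}.

\emph{The second step.}
Put \(\epsilon' = \epsilon / (\ell_1 \ell_2 \ell_3)(1)\).
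The first step ends at the summands obtained by setting \(t = 0\) in
\[ \frac{1}{\epsilon'} \bigotimes_{i=1}^3 \Big(1, \epsilon' \big(1 + z(t) + (1 - t)\mu_i\big)\Big) - \frac{1}{\epsilon'} \bigotimes_{i=1}^3 \big(1, \epsilon' (1 - t) \mu_i\big) \,, \]
where the \(\mu_i\) are bounded and \(z(t)\) now runs from \(z_1\) to \(z_2\).
We take this as the second step.
It is straight, and it ends at \eqref{eqn:node} with \((\epsilon', z_2)\) in place of \((\epsilon, z_0)\).

\emph{The error.}
On both steps, \(\ttensor{Y}(t) - (1 + z(t)) \ttensor{W}\) has coefficients \(O(\epsilon)\), and \(\ttensor{Y}_{111}(t)\) has coefficients \(O(\epsilon^2)\).
Fix a large \(K\), and then take \(\epsilon\) small.
Let \(z_0, z_1, z_2\) alternate in sign, with moduli between \(K\epsilon/2\) and \(2K\epsilon\).
By \eqref{eqn:excess}, the excess error on either step is
\[ z(t)^2 \|\ttensor{Z}\|^2 + Q(t) \,, \]
where \(Q\) has degree at most six and coefficients bounded by \(C K \epsilon^2\), with \(C\) independent of \(K\).
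Since \(|z'| \ge K\epsilon\), this function is convex on \([0,1]\) when \(K\) is large.

Put \(\Lambda = K^2 \|\ttensor{Z}\|^2\).
As the modulus of \(z\) at an endpoint ranges over its permitted interval, the excess error there takes every value between \(\Lambda \epsilon^2/2\) and \(2\Lambda \epsilon^2\).
We may thus select \(z_0, z_1, z_2\), in turn, so that the three excess errors are
\[ \Lambda \epsilon^2 > \Lambda \epsilon \epsilon' > \Lambda (\epsilon')^2 \,. \]
The last value forces \(|z_2| = K \epsilon' (1 + O(1/K))\), so the cycle can be repeated with \(\epsilon'\).
Convexity and the decrease at the endpoints give \eqref{eqn:B1}.

Finally, \(\epsilon' = \epsilon \, (1 - 6\epsilon^{1/3} + O(\epsilon^{2/3}))\).
Each cycle increases \(\epsilon^{-1/3}\) by \(2 + o(1)\).
After \(k\) steps, \(\epsilon\) is comparable to \(k^{-3}\) and the excess error to \(k^{-6}\).
\end{proof}

\subsection{Implications for directions of approach}
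The unsafe directions at a singularity have measure zero, but minimizing sequences can be compelled to use them.

\begin{corollary}
If \(r \ge 11\) and \(\ttensor{T} \in \mathcal{U}_r\), then no sequence along which \(\hat f \to f_*\) satisfies \eqref{eqn:A4} at any of its cluster points.
\end{corollary}
\begin{proof}
Otherwise the first part of \cref{thm:projective} gives a search path with straight steps and \(h_k = O(2^{-k})\).
This contradicts the second part with \(m = 1\).
\end{proof}

The corollary assumes no descent condition, so it applies to every algorithm.
For rank two and order three, by contrast, our results support the projective formulation of \cite{McC}.
Under \eqref{eqn:B1}, the best exponent for straight steps on \(f\) is six, while straight steps on \(\hat f\) can converge linearly.
The paths that achieve these rates were built from knowledge of the limit, and we do not offer them as practical algorithms.

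\section{Concluding remarks}
When the rank does not exceed any dimension, slow convergence is a property of almost every ill-posed problem, and no choice of search directions removes it.
A linearly convergent method must cross barriers, leave the class of polynomial curves of bounded degree, or change the objective.
Replacing \(f\) by \(\hat f\) is enough for rank two and order three.
On the open sets \(\mathcal{U}_r\), the least degree that permits linear convergence under \eqref{eqn:B1} lies between \(r/10\) and \(r - 1\).

We have not determined the best exponents for order greater than three or under \eqref{eqn:B2}.
It also remains open whether \cref{thm:main} holds when the rank exceeds a dimension, since the polynomial \(P\) then vanishes identically.

\end{document}
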